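# Instance-Optimal Aggregation of Vectors, Matrices and Tensors in the Single-Message Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the Single-Message Shuffle Model of Differential Privacy (DP) can sum $n$ vectors from an arbitrary bounded set $K\subset\mathbb R^d$. Up to an absolute constant, the optimal mean squared error is $n$ times the value of a convex programme that involves only one user. It is attained by random rounding under a privacy blanket.

For the error of the worst coordinate, this holds against all protocols in every dimension. For the total error, it holds against unbiased protocols when $\delta\le\varepsilon/d$, and against all protocols when $n\ge d^2\ln n$. The latter threshold is sharp up to logarithms.

Evaluating the programme gives the optimal error for low-rank matrices and rank-one tensors, where flattening turns out to be suboptimal. It also gives the optimal dimension-free exponent for sets of intrinsic dimension $\alpha$, which has phase transitions at $\alpha=2$ and $\alpha=6$.

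## 1 Introduction

Differential Privacy [2] limits how much a published statistic can depend on any one person. Its cost in accuracy depends on whom the users must trust. In the *Single-Message Shuffle Model*, each of $n$ users sends one randomized message, and trusts only that the messages will be anonymized.

A main application is Federated Learning, where a server needs the sum of the users' updates. Scott, Cormode and Maple [1] gave a protocol for $[0,1]^d$ that rounds the input at random, sometimes replaces it with noise, and debiases the sum. They proposed to reach matrices and tensors by linearization. This raises a general question. Given the set $K$ in which the data lie, what is the least possible error, and does a protocol of this form attain it?

Our contribution is an answer that applies to every $K$. Theorem 4.4 shows that rounding under a blanket is optimal up to an absolute constant, simultaneously in $K$, $d$, $n$, $\varepsilon$ and $\delta$, once the rounding and the blanket are chosen by a convex programme. The competing protocols may use any randomizer and any analyzer, subject to the conditions in the abstract and the parameter range (1) below.

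Write $L=n\varepsilon^2/(256\ln(1/\delta))$. The theorem has the following consequences for the mean squared error (MSE) of the sum.

- **Tensors.** For rank-one tensors of fixed order $k$ and side $m\gg\ln L$, the optimal MSE is $\Theta(n(m/\ln L)^k)$. Flattening guarantees only $\Theta(nm^k/\ln L)$.
- **Matrices.** For rank $r$, the optimal MSE is $\Theta(nm^2\min\{r,\ln L\}/\ln^2L)$. Flattening is therefore optimal exactly when $r=\Omega(\ln L)$.
- **Intrinsic dimension.** A set with covering numbers $\Theta(r^{-\alpha})$, $\alpha<2$, has optimal MSE $\Theta(nL^{-2/(\alpha+2)})$ in any ambient dimension. For $\alpha>2$ this fails, and we find the correct worst-case exponent.
- **Amplification.** On some sets, every unbiased protocol obtained from the general amplification-by-shuffling theorem is polynomially worse than the optimum.

## 2 Related Work

Shuffling was proposed by Bittau *et al.* [3] and formalized by Cheu *et al.* [4], who showed that a shuffle-private randomizer is $(\varepsilon+\ln n,\delta)$-locally private. Conversely, shuffling an $\varepsilon_0$-locally private randomizer gives $(\varepsilon,\delta)$-DP when $e^{\varepsilon_0}$ is at most a constant multiple of $L$ [6]. These two conditions do not match, and Section 5.3 shows that the second one does not describe the optimal error.

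Balle *et al.* [5] introduced the privacy blanket and proved that the MSE for scalars grows as $n^{1/3}$. Scott *et al.* [1] extended that protocol to vectors. Asi *et al.* [8] noted that the bound in [1] omits the variance of coordinate sampling, and determined the exponent $d/(d+2)$ of $n$ for the unit ball. Ghazi *et al.* [7] treated histograms, and Shvets [10] binary counting. Takagi and Liew [9] studied unbiased protocols on the ball when $\varepsilon=O(\sqrt{\ln n/n})$. They placed the asymptotic error between two single-user problems, and showed that a locally optimal mechanism can lose a constant factor after shuffling. Each of these results concerns a particular input set.

Approximate characterizations for every input set are known in the Centralized Model [11, 12] and, for small $\varepsilon_0$, in the Local Model [13, 14]. We know of no earlier one for the Single-Message Shuffle Model.

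We borrow several ideas. The likelihood-ratio identity in Theorem 4.2(a) and the posterior-variance argument in Lemma 4.5(i) come from [5]. Lemma 4.5(iv) adapts an argument of Asi, Feldman and Talwar [15]. Lemma 4.5(ii) is a variant of the scalar duality of Polyanskiy and Wu [16], and part (iii) uses the van Trees method [17]. Chaining and projection were used for private queries in [12, 14], and our sign report is a variant of the randomizers of [18].

## 3 Preliminaries

Throughout, $K\subset\mathbb R^d$ is bounded, with diameter $D>0$. We write $\|\cdot\|$ for the Euclidean norm, $x^{(j)}$ for a coordinate, and $\|Z\|_p=(\mathsf E\|Z\|^p)^{1/p}$ for a random variable $Z$. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

### 3.1 Models of Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\vec D)\in E]\le e^\varepsilon\Pr[\mathcal M(\vec D')\in E]+\delta$ for all events $E$ and all datasets $\vec D,\vec D'\in K^n$ that differ in one entry. A randomizer with output laws $R_x$ is $\varepsilon_0$-locally private if $R_x\le e^{\varepsilon_0}R_z$ for all $x,z$.

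We put $\tau=\ln(1/\delta)$ and always assume

$$n\ge2,\qquad 0<\varepsilon\le1,\qquad 0<\delta\le n^{-2},\qquad L=\frac{n\varepsilon^2}{256\tau}\ge2. \tag{1}$$

These give $n\ge1024\ln n$, and hence $\ln n\ge8$, $\tau\ge16$ and $\varepsilon\ge64/\sqrt n$.

### 3.2 Single-Message Shuffle Model

We use the model of [1, 5]. A protocol consists of a randomizer $R$ and an analyzer $\mathcal A$. All users apply $R$ independently, and the messages lie in a finite alphabet of unrestricted size. The analyzer receives them in uniformly random order. The protocol is *private* if this shuffled list is $(\varepsilon,\delta)$-DP.

### 3.3 Measuring Accuracy

The total error and the worst-coordinate error are

$$\mathrm{MSE}=\sup_{\vec D}\mathsf E\Big\|\mathcal A-\sum_ix_i\Big\|^2,\qquad \mathrm{MSE}_\infty=\sup_{\vec D}\max_j\mathsf E\Big(\mathcal A^{(j)}-\sum_ix_i^{(j)}\Big)^2.$$

Their infima over private protocols are $\mathrm{OPT}(K)$ and $\mathrm{OPT}_\infty(K)$. We write $\mathrm{OPT}_u(K)$ for the infimum of the MSE over private protocols that are unbiased on every dataset. By Jensen's inequality we may take $\mathcal A$ to be deterministic and symmetric.

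We use the minimax theorem in the following form. Let $f_x$ be finitely many real convex functions on a finite-dimensional affine space, and let $c$ minimize $\max_xf_x$. Then there is a distribution $\mu$ such that $c$ minimizes $\mathsf E_\mu f_X$ and $\mathsf E_\mu f_X(c)=\max_xf_x(c)$. In our applications a minimizer exists once unused messages are discarded.

## 4 Structured Sums in the Shuffle Model

We first describe the protocols and prove their privacy. We then show that any private protocol can be converted into one of them.

### 4.1 Basic Randomizer

A *scheme* consists of probability distributions $(Q_x)_{x\in K}$ on a finite alphabet, a non-negative measure $\beta$ called the *blanket*, and a *decoder* $a$ with values in $\mathbb R^d$. It must satisfy the *hiding condition*

$$\sum_yQ_x(y)\exp\Big(\frac{\varepsilon}{16L}\cdot\frac{Q_x(y)}{\beta(y)}\Big)\le1+\frac\varepsilon8\qquad\text{for all }x\in K. \tag{H}$$

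Terms with $Q_x(y)=0$ are omitted. The *mass*, *bias* and *spread* of the scheme are

$$\gamma=\sum_y\beta(y),\qquad b(x)=x-\mathsf E_{Q_x}a,\qquad V=\sup_x\sum_y\big(Q_x(y)+\beta(y)\big)\|a(y)-x\|^2.$$

We write $V_j$ for the spread of coordinate $j$ alone.

> **Algorithm 1 (Local Randomizer).** On input $x$, send a sample from $Q_x$ with probability $1/(1+\gamma)$. Otherwise send a sample from $\beta/\gamma$.

Condition (H) holds whenever $Q_x\le L\beta$. In the other direction, it implies

$$\sum_y\frac{Q_x(y)^2}{\beta(y)}\le2L,\qquad\text{and so}\qquad Q_x(B)\ge\tfrac12\ \Longrightarrow\ \beta(B)\ge\frac1{8L}, \tag{2}$$

by Cauchy–Schwarz. Summing $\|x-z\|^2\le2\|a-x\|^2+2\|a-z\|^2$ against $\beta$ gives

$$\gamma D^2\le4V, \tag{3}$$

and the same holds in each coordinate.

We also need a *sign report*. Let $\mathsf U$ be uniform on $\{\pm1\}^d$. For each $\|v\|\le1$ there is a distribution $\mathsf J_v\le2\mathsf U$ with mean $v/2$. Indeed, the means of the distributions below $2\mathsf U$ form a compact convex set. For a unit vector $u$, the density $1+\operatorname{sign}\langle\xi,u\rangle$ shows that its support function is at least $\mathsf E|\langle\xi,u\rangle|$, which exceeds $1/2$ by Khintchine's inequality.

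### 4.2 Private Summation over an Arbitrary Set

> **Algorithm 2 (Analyzer).** On messages $y_1,\dots,y_n$, return $(1+\gamma)\sum_ia(y_i)-n\sum_y\beta(y)a(y)$.

The output has mean $\sum_i(x_i-b(x_i))$. Its variance is at most $n(1+\gamma)V$ in total, and at most $n(1+\gamma)V_j$ in coordinate $j$. This suggests two programmes:

$$\Lambda(K)=\inf\{V:\ \gamma\le1,\ b\equiv0\},\qquad \Lambda_\infty(K)=\inf_{\gamma\le1}\ \max_j\Big(V_j+n\sup_xb^{(j)}(x)^2\Big).$$

The summand in (H) is convex and homogeneous in $(Q_x(y),\beta(y))$, so merging messages with the same decoded value preserves (H). We may therefore take the messages to be points of $\mathbb R^d$, with $a(y)=y$. Both programmes are then convex in $(Q,\beta)$.

**Lemma 4.1.**

(a) *A scheme of mass $\gamma>1$ can be replaced by one of mass $1$ with the same bias, multiplying $V$ and each $V_j$ by $O(\gamma)$.*

(b) *For every scheme, $\Lambda(K)\lesssim(1+\gamma)^2\big(V+d\sup_x\|b(x)\|^2\big)$.*

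*Proof.* (a) Translate so that $0\in K$, and put $\kappa=1/(2\gamma)$. Scale $Q_x$ and $\beta$ by $\kappa$, and $a$ by $1/\kappa$. Add a message that decodes to $0$, with probability $1-\kappa$ and blanket weight $1/2$. The bias is unchanged, and (H) holds because $L\ge2$. The new spread is at most $\frac2\kappa(V+(1+\gamma)D^2)+\frac32D^2$, which is $O(\gamma V)$ by (3). The same calculation applies to each coordinate.

(b) Let $r=\sup\|b\|$. If $r=0$, only (a) is needed. Otherwise append an independent $\xi\sim\mathsf J_{b(x)/r}$, decode by $a(y)+2r\xi$, and use the blanket $2\beta\otimes\mathsf U$. The ratios in (H) do not increase, the bias vanishes, and the spread is at most $4V+8(1+2\gamma)dr^2$. Apply (a) if $2\gamma>1$. ∎

### 4.3 Privacy Analysis of Algorithms

The hiding condition is sufficient for privacy, and it is necessary up to a constant.

**Theorem 4.2.**

(a) *Algorithm 1 is private for every scheme.*

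(b) *Let $R$ be any private randomizer, let $z_1,z_2\in K$, and put $\beta_0=\min(R_{z_1},R_{z_2})$. There are sets $G_x$ with $R_x(G_x)\ge1-8\delta/\varepsilon$ such that $Q_x=R_x(\cdot\mid G_x)$ and $\beta=C_0\beta_0$ satisfy (H), for an absolute constant $C_0$. Moreover, $Q_x\le(1+1/n)R_x$.*

*Proof.* (a) Let the differing user hold $x$. Form the multiset consisting of her message and the other users' blanket messages. The shuffled list can be generated from this multiset without knowing $x$: its size determines how many other users sent blanket messages, and those users form a uniformly random set. It therefore suffices to prove that the multiset is private.

Put $\bar\beta=\beta/(1+\gamma)$ and $t_x=Q_x/(n\beta)$. As a reference, take $n$ independent draws $Y_i$, each equal to $y$ with probability $\bar\beta(y)$ and void otherwise. Comparing multinomial probabilities shows that our multiset has density

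$$T_x=\sum_{i:\,Y_i\text{ not void}}\Big(t_x(Y_i)+\frac1n\Big)$$

with respect to the multiset of non-void draws. In particular, $\mathsf ET_x=1$.

Let $u=8\tau/\varepsilon$, so that $2u/n=\varepsilon/(16L)$. The convex function $\varphi(v)=e^v-1-v$ satisfies $\varphi(-v)\le\varphi(v)$ and $\varphi(2v)\le v(e^{2v}-1)$ for $v\ge0$. Hence (H) gives

$$\begin{aligned}\ln\mathsf Ee^{\pm u(T_x-1)}&\le n\sum_y\bar\beta(y)\,\varphi\big(ut_x(y)+u/n\big)\\&\le\frac u2\sum_yQ_x(y)\big(e^{2ut_x(y)}-1\big)+\frac u2\big(e^{2u/n}-1\big)\le\frac{u\varepsilon}8=\tau.\end{aligned}$$

Since $w_+\le e^{uw}/u$, we obtain $\mathsf E(\pm(T_x-1)-\varepsilon/4)_+\le\delta/u$. As $1+\varepsilon/4\le e^\varepsilon(1-\varepsilon/4)$, it follows that

$$\mathsf E(T_x-e^\varepsilon T_{x'})_+\le(1+e^\varepsilon)\delta/u\le\delta,$$

which is $(\varepsilon,\delta)$-DP.

(b) We use the following lemma, proved in Appendix A.

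**Lemma 4.3.** *Let $R$ be private, let $x,z\in K$, and put $t=R_x/(nR_z)$ and $s=\tau/(2000\varepsilon)$. Then*

$$R_x(t>10\varepsilon)\le\frac{4\delta}\varepsilon,\qquad\sum_{y:\,t(y)\le10\varepsilon}R_x(y)\big(e^{st(y)}-1\big)\le641\varepsilon.$$

Let $t_1,t_2$ be the ratios for $z_1,z_2$, and let $G_x=\{\max(t_1,t_2)\le10\varepsilon\}$. By (1), $8\delta/\varepsilon\le1/(2n)$, so $Q_x\le(1+1/n)R_x\le2R_x$.

The exponent in (H) is then at most $\theta s\max(t_1,t_2)$, where $\theta=64000/C_0$. For $\theta\le1$ we have $e^{\theta w}-1\le\theta(e^w-1)$. The left side of (H) is thus at most $1+4\cdot641\,\theta\varepsilon$, and a large $C_0$ completes the proof. ∎

### 4.4 Accuracy Bounds for Every Input Set

**Theorem 4.4.** *Assume (1). For every bounded $K\subset\mathbb R^d$:*

(a) $\mathrm{OPT}_\infty(K)\asymp n\Lambda_\infty(K)$.

(b) $\mathrm{OPT}(K)\le\mathrm{OPT}_u(K)\le2n\Lambda(K)$.

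(c) *If $n\ge d^2\ln n$, then* $\mathrm{OPT}(K)\asymp n\Lambda(K)$.

(d) *If $\delta\le\varepsilon/d$, then* $\mathrm{OPT}_u(K)\asymp n\Lambda(K)$.

Theorem 4.2 extracts a blanket from an arbitrary randomizer. The next lemma extracts a decoder from an arbitrary analyzer. It does not involve privacy, and is proved in Section 4.5.

**Lemma 4.5.** *Let $\mathcal X$ be a finite family of points in $\mathbb R^d$, with repetitions allowed, and give each member $x$ a message law $Q_x$. Suppose that some analyzer has MSE at most $nW$ on $\mathcal X^n$. Then there is a decoder $a$ with*

$$\mathsf E_{Q_x}\|a-x\|^2+\lambda\,\|x-\mathsf E_{Q_x}a\|^2\lesssim W\qquad\text{for all }x\in\mathcal X$$

*in each of the following cases:*

(i) $\lambda=0$;

(ii) $\lambda=n$ *and* $d=1$;

(iii) $\lambda=d$ *and* $n\ge d^2\ln n$.

(iv) *If the analyzer is unbiased, there is a decoder with $\mathsf E_{Q_x}a=x$ and $\mathsf E_{Q_x}\|a-x\|^2\le W$ for all $x$.*

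*Proof of Theorem 4.4.* The upper bounds follow from Algorithms 1 and 2 and Theorem 4.2(a).

For the lower bounds we may assume that $K$ is finite. Indeed, passing to an $\eta$-net does not increase the optimal errors. A scheme of mass at most $1$ for the net extends to $K$ by rounding, with spread at most $2V+4\eta^2$ and additional bias at most $\eta$, and likewise in each coordinate. We then let $\eta\to0$, using Lemma 4.1(b) in the case of $\Lambda$.

*Part (c).* Take a private protocol with MSE $nW$. Choose $z_1,z_2$ at distance $D$, and let $Q$ and $\beta=C_0\beta_0$ be given by Theorem 4.2(b). Form $\mathcal X$ by adding to $K$ one extra copy of each $z_i$, with the untrimmed law $R_{z_i}$. Every product of $n$ laws from $\mathcal X$ is at most $(1+1/n)^n\le e$ times the corresponding original product. So the analyzer has MSE at most $enW$ on $\mathcal X^n$.

Take $a$ from Lemma 4.5(iii). Since $\beta_0\le R_{z_i}$, we have $\sum_y\beta_0(y)\|a(y)-z_i\|^2\lesssim W$ for $i=1,2$. As in (3), the mass $\gamma_0\le1$ of $\beta_0$ satisfies $\gamma_0D^2\lesssim W$. Consequently, for every $x\in K$,

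$$\sum_y\beta_0(y)\|a(y)-x\|^2\le2\sum_y\beta_0(y)\|a(y)-z_1\|^2+2\gamma_0D^2\lesssim W. \tag{4}$$

Thus $(Q,\beta,a)$ is a scheme with $\gamma\le C_0$, $V\lesssim W$ and $d\|b\|^2\lesssim W$. Lemma 4.1(b) gives $\Lambda(K)\lesssim W$.

*Part (a).* Now let $\mathrm{MSE}_\infty=nW$. Choose $z_1,z_2$ to maximize $D_\infty=\max_j|z_1^{(j)}-z_2^{(j)}|$, and form $\mathcal X$ as before. Apply Lemma 4.5(ii) to each coordinate separately. The maximizing coordinate gives $\gamma_0D_\infty^2\lesssim W$, so (4) holds in every coordinate. Hence $V_j+n\sup_xb^{(j)}(x)^2\lesssim W$ for all $j$. Lemma 4.1(a) reduces the mass if necessary.

*Part (d).* Take an unbiased protocol with MSE $nW$, and apply Lemma 4.5(iv) to the untrimmed laws $R_x$. With $Q$ and $\beta$ as in part (c), inequality (4) holds again and $V\lesssim W$. The only bias comes from trimming, and Cauchy–Schwarz gives

$$\|b(x)\|=\frac{\|\mathsf E_{R_x}[(a-x)\mathbf 1_{G_x^c}]\|}{R_x(G_x)}\le2\sqrt{8W\delta/\varepsilon}.$$

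So $d\|b\|^2\lesssim W$, and Lemma 4.1(b) applies. ∎

**Corollary 4.6.** *In every dimension, if $K$ contains $N$ points at mutual distance at least $r$, then $\mathrm{OPT}(K)\gtrsim n\min\{r^2,ND^2/L\}$.*

*Proof.* Restrict $K$ to these points and a pair at distance at least $D/2$. The construction in part (c), with Lemma 4.5(i), turns a protocol of MSE $nW$ into a scheme with $V\lesssim W$. If $V\le r^2/8$, then each of the $N$ points is decoded to within distance less than $r/2$ with probability at least $1/2$. The corresponding sets of messages are disjoint, so $\gamma\ge N/(8L)$ by (2). Now use (3). ∎

### 4.5 From Arbitrary Analyzers to Decoders

*Proof of Lemma 4.5.* We write $X$ for a random input and $Y$ for its message.

*Case (i).* Draw the inputs independently from any $\mu$. They remain independent given the unshuffled messages, so $nW\ge n\,\mathsf E\|X-\mathsf E[X\mid Y]\|^2$. The minimax theorem gives one decoder $a_0$ with $\mathsf E_{Q_x}\|a_0-x\|^2\le W$ for all $x$.

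*Case (iv).* For any $\mu$, put $a(y)=\mathsf E[\mathcal A(y,Y_2,\dots,Y_n)-\sum_{i\ge2}X_i]$. Then $\mathsf E_{Q_x}a=x$ for every $x$. The conditional expectation of the analyzer's error given $(X_i,Y_i)$ is $a(Y_i)-X_i$. These $n$ projections are centred and independent, so $n\,\mathsf E\|a(Y)-X\|^2\le nW$. Apply the minimax theorem on the affine space of unbiased decoders.

*Cases (ii) and (iii).* We correct the bias $b(x)=x-\mathsf E_{Q_x}a_0$, which satisfies $\|b\|^2\le W$. Put $\hat b=\frac1n(\mathcal A-\sum_ia_0(Y_i))$. For inputs drawn independently from any $\nu$,

$$\mathsf E\|\hat b-\mathsf E_\nu b\|^2\le\frac{2W}n+\frac2n\,\mathsf E\|X-a_0(Y)\|^2\le\frac{4W}n. \tag{5}$$

Let $c$ be a function of the message that attains

$$\rho=\min_c\max_x\Big(\mathsf E_{Q_x}\|c\|^2+\lambda\|b(x)-\mathsf E_{Q_x}c\|^2\Big).$$

It suffices to prove $\rho\lesssim W$, since we can then take $a=a_0+c$. Assume $\rho>0$, and let $X$ follow the minimax distribution $\mu$. Put $u(x)=b(x)-\mathsf E_{Q_x}c$. First-order optimality gives $c(Y)=\lambda\mathsf E[u(X)\mid Y]$. Therefore $\mathsf E\|c\|^2=\lambda\mathsf E\langle u,b-u\rangle$ and $\rho=\lambda\mathsf E\langle u,b\rangle$. The function $w=u\sqrt{\lambda/\rho}$ thus satisfies

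$$\|w(x)\|\le1,\qquad\mathsf E\langle b,w\rangle=\sqrt{\rho/\lambda},\qquad\|\mathsf E[w\mid Y]\|_2\le\lambda^{-1/2}. \tag{6}$$

In words, tilting $\mu$ along $w$ moves the mean of $b$ but barely changes the messages. We compare this with (5).

Consider a family $\nu_\theta\ge\mu/2$, with $\theta\in\mathbb R^d$ and $\nabla_\theta\nu_\theta(x)=\sigma\mu(x)w_\theta(x)$. Put $f(\theta)=\mathsf E_{\nu_\theta}b$ and $g(\theta)=\mathsf E_{\nu_\theta}\hat b$. The score of one message is centred, and has second moment at most $2\sigma^2\|\mathsf E[w_\theta\mid Y]\|_2^2$, where this norm is taken under $\mu$. Also, $\operatorname{div}g$ is the expected inner product of $\hat b-f$ with the sum of the $n$ scores. By (5) and Cauchy–Schwarz,

$$\operatorname{div}f=\sigma\mathsf E\langle b,w_\theta\rangle,\qquad\operatorname{div}g\le\sigma\sqrt{8W}\,\|\mathsf E[w_\theta\mid Y]\|_2,\qquad\|f-g\|\le2\sqrt{W/n}. \tag{7}$$

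In case (ii), take $\nu_\theta=\mu\,(1+\theta(w-\mathsf Ew))$ for $0\le\theta\le1/4$, with $\sigma=1$. Since $|\mathsf Ew|\le n^{-1/2}$, (6) and (7) give $f'\ge(\sqrt\rho-\sqrt W)/\sqrt n$ and $g'\le\sqrt{8W/n}$. By the last bound in (7), the average of $f'-g'$ over the interval is at most $16\sqrt{W/n}$. Hence $\sqrt\rho\le20\sqrt W$.

In case (iii), let $\theta\sim N(0,I_d)$ and $\sigma=(32\ln n)^{-1/2}$. Let $h_\theta(x)$ be $\sigma\langle\theta,w(x)\rangle$ clipped to $[-\frac14,\frac14]$, and take $\nu_\theta=\mu\,(1+h_\theta-\mathsf E_\mu h_\theta)$. Let $\chi_\theta(x)$ indicate that clipping occurs, which has probability at most $2/n$ for each $x$. For almost every $\theta$,

$$w-w_\theta=\mathsf E_\mu w+\big(w\chi_\theta-\mathsf E_\mu[w\chi_\theta]\big).$$

Take norms over $\theta$ as well. Then $\|w-w_\theta\|_2\le d^{-1/2}+\sqrt{2/n}\le2/\sqrt d$, and hence $\|\mathsf E[w_\theta\mid Y]\|_2\le3/\sqrt d$.

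The functions $f$ and $g$ are bounded and Lipschitz, so Gaussian integration by parts gives

$$\mathsf E\operatorname{div}(f-g)=\mathsf E\langle f-g,\theta\rangle\le2\sqrt{Wd/n}.$$

Combining these bounds with (6) and (7),

$$\sqrt{\frac\rho d}\le2\sqrt{\frac Wd}+3\sqrt{\frac{8W}d}+\sqrt{\frac{128\,Wd\ln n}n}\le22\sqrt{\frac Wd},$$

where the last step uses $n\ge d^2\ln n$. ∎

## 5 Evaluation on Structured Data

We now evaluate the programmes. Theorem 4.4 converts each value into an optimal error.

### 5.1 Matrices and Tensors

Let $\mathcal T_{m,k}$ be the set of tensors $v_1\otimes\dots\otimes v_k$, with each $v_i$ in the unit ball of $\mathbb R^m$. Let $\mathcal M_{m,r}$ be the set of $m\times m$ matrices of rank at most $r$ and Frobenius norm at most $1$.

**Theorem 5.1.** *There is an absolute constant $C$ such that the following hold.*

(a) *If $q=2+(\ln L)/k$ and $m\ge Cq$, then $(m/(Cq))^k\le\Lambda(\mathcal T_{m,k})\le(Cm/q)^k$.*

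(b) *If $q=2+\ln L$ and $m\ge Cq$, then $\Lambda(\mathcal M_{m,r})\asymp m^2\min\{r,q\}/q^2$.*

*Proof.* We begin with a general bound. Let $K$ lie in the unit ball, let $q\ge2$, and let $X\in K$ be random with $\|\langle X,y\rangle\|_q\le\kappa\|y\|$ for all $y$. We claim that

$$\Lambda(K)+2\ge\frac{(\mathsf E\|X\|^2)^2}{4\kappa^2L^{2/q}}. \tag{8}$$

Take an unbiased scheme with $\gamma\le1$. Put $P=\beta+\mathsf EQ_X$, which has mass at most $2$, and $\ell_y=Q_X(y)/P(y)$. Then $\mathsf E\ell_y\le1$, so interpolation gives $\|\ell_y\|_{q/(q-1)}\le(\mathsf E\ell_y^2)^{1/q}$. By unbiasedness and Hölder's inequality,

$$\mathsf E\|X\|^2=\sum_yP(y)\,\mathsf E[\ell_y\langle X,a(y)\rangle]\le\kappa\sum_yP(y)\|a(y)\|(\mathsf E\ell_y^2)^{1/q}.$$

We have $\sum P\|a\|^2\le2V+4$. By (2), $\sum P\,\mathsf E\ell_y^2\le2L$, so $\sum P(\mathsf E\ell_y^2)^{2/q}\le2L^{2/q}$. Cauchy–Schwarz proves (8).

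(a) Let $X=m^{-k/2}\xi_1\otimes\dots\otimes\xi_k$, with independent uniform sign vectors. Bonami's inequality [19] states that $\|F\|_q\le(q-1)^{k/2}\|F\|_2$ for a polynomial $F$ of degree $k$ in uniform signs. So we may take $\kappa^2=(q/m)^k$. As $L^{2/q}\le e^{2k}$, (8) gives the lower bound.

For the upper bound, send $h=\lfloor q\rfloor$ independent sign reports for each factor $v_i$. Twice their average, $\hat v_i$, is unbiased. It satisfies $\mathsf E\|\hat v_i\|^2\le1+4m/h\le9m/q$, and the same bound holds under uniform signs. Decode by $\hat v_1\otimes\dots\otimes\hat v_k$.

The message law is at most $2^{hk}\le4^kL$ times the uniform law, so a uniform blanket of mass $4^k$ satisfies (H). The spread is $O((36m/q)^k)$, and Lemma 4.1(b) finishes the proof.

(b) The set $\mathcal M_{m,r}$ lies in the unit ball $\mathcal T_{m^2,1}$. By the singular value decomposition, it also lies in $\sqrt r\operatorname{conv}\mathcal T_{m,2}$. Mixing the laws $Q_x$ preserves (H), so $\Lambda(\operatorname{conv}K)\lesssim\Lambda(K)+D^2$ for any $K$. Both upper bounds now follow from (a).

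For the lower bound, monotonicity lets us assume $r\le q$. Put $Z=\frac1{m\sqrt r}\sum_{i\le r}\xi_i\otimes\xi_i'$, with independent uniform sign vectors. Expanding gives $\mathsf E\|Z\|^2=1$ and $\mathsf E\|Z\|^4\le1+2/m^2\le2$. Hence $X=\frac12Z\mathbf 1\{\|Z\|\le2\}$ lies in $\mathcal M_{m,r}$ and has $\mathsf E\|X\|^2\ge1/8$.

By Bonami's inequality, $\|\langle\xi_i\otimes\xi_i',y\rangle\|_p\le p\|y\|$ for all $p\ge2$. Bernstein's inequality [20] bounds the $q$-norm of a sum of $r$ such independent centred terms by $O(\sqrt{qr}+q)\|y\|$. Thus $\kappa\lesssim q/(m\sqrt r)$, and (8) applies. ∎

Flattening replaces $\mathcal T_{m,k}$ with the unit ball of dimension $m^k$, whose value is $\Theta(m^k/\ln L)$. For fixed $k$, this loses a factor $\Theta(\ln^{k-1}L)$. If $k$ is a small constant multiple of $\ln L$, it loses a factor $L^{\Omega(1)}$.

### 5.2 Sets of Small Intrinsic Dimension

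Fix $\alpha>0$ and $A\ge2$. Constants in this subsection may depend on both. Let $\mathcal K_\alpha$ be the class of sets, in any dimension, that have diameter in $[\frac12,1]$ and contain an $r$-net of at most $Ar^{-\alpha}$ points for every $r\le1$.

**Theorem 5.2.**

(a) *If $\alpha<2$ and $K\in\mathcal K_\alpha$, then $\mathrm{OPT}_u(K)\lesssim nL^{-2/(\alpha+2)}$. If also every $r$-net has at least $r^{-\alpha}/A$ points for all $r\le1$, then $\mathrm{OPT}(K)\asymp nL^{-2/(\alpha+2)}$.*

(b) *If $\varepsilon$ is constant and $\tau=O(\ln n)$, then $\sup_{K\in\mathcal K_\alpha}\mathrm{OPT}(K)=n^{e(\alpha)}$ up to powers of $\ln n$, where*

$$e(\alpha)=\begin{cases}\alpha/(\alpha+2),&\alpha\le2,\\ 3/2-4/(\alpha+2),&2\le\alpha\le6,\\ 3/2-3/\alpha,&\alpha\ge6.\end{cases}$$

For example, the average of points on any curve of bounded length can be estimated with MSE $O_{\varepsilon,\delta}(n^{-5/3})$, with no dependence on $d$.

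*Proof of the upper bounds.* Let $\mathcal N_j$ be a smallest $2^{-j}$-net. Put $j_0=\lceil(\log_2L)/(\alpha+2)\rceil$ and fix $J\ge j_0$. Let $x_J$ be the point of $\mathcal N_J$ nearest to $x$, and let $x_{j-1}$ be the point of $\mathcal N_{j-1}$ nearest to $x_j$. Then $\|x_j-x_{j-1}\|$ and $\|x-x_j\|$ are at most $2^{1-j}$. Define

$$s_j=2^{(\alpha/2-1)j}L^{-1/2},\qquad S=\sum_{j=j_0}^Js_j,\qquad g_j=\lceil2^{\alpha j}/L\rceil,\qquad p_j=\frac{c\,4^{-j}g_j}{(1+S)s_j}.$$

Note that $s_{j_0}\asymp4^{-j_0}\asymp2^{\alpha j_0}/L\asymp L^{-2/(\alpha+2)}$. Since $4^{-j}g_j/s_j\le s_j+2^{-(1+\alpha/2)j}\sqrt L$, a small constant $c$ ensures that $\sum_{j_0<j\le J}p_j\le1$.

For $j>j_0$, split $\mathcal N_j$ into $O(2^{\alpha j}/g_j)=O(L)$ groups of at most $g_j$ points, so that each group has a single ancestor in $\mathcal N_{j_0}$. The increments $x_j-x_{j-1}$ of one group span at most $g_j$ dimensions. A sign report in that span gives an unbiased estimate $\hat\Delta_j$ of the increment, with $\|\hat\Delta_j\|^2\le16\cdot4^{-j}g_j$.

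With probability $p_j$, the user sends $j$, her group and this report, which is decoded as $x_{j_0}+\hat\Delta_j/p_j$. With the remaining probability she sends $x_{j_0}$. The decoded mean is $x_J$.

Put blanket $(2p_j/L)\mathsf U$ on each group, and $1/L$ on each point of $\mathcal N_{j_0}$. Then $Q_x\le L\beta$. Level $j>j_0$ has blanket mass $O(\min\{p_j,s_j/(1+S)\})$. Hence $\gamma\lesssim\min\{1,S\}$ and

$$V\lesssim4^{-j_0}+\gamma+\sum_{j_0<j\le J}\frac{4^{-j}g_j}{p_j}\lesssim S(1+S).$$

If $\alpha<2$, then $S\lesssim s_{j_0}$. Applying Lemma 4.1(b) and letting $J\to\infty$ gives the upper bound in (a).

If $\alpha\ge2$, first round all inputs to a $1/n$-net, which moves the sum by at most $1$. The residual $x-x_J$ now takes $O(n^\alpha)$ values, each of norm at most $2^{-J}$. Append a sign report for it, as in Lemma 4.1(b). Applied to these reports, Algorithm 2 yields an unbiased estimate $\tilde z$ of the average residual $z$. The signs have laws below $2\mathsf U$, so $\tilde z-z$ is subgaussian with parameter $O(2^{-J}/\sqrt n)$ in every direction.

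Let $\hat z$ be the projection of $\tilde z$ onto the convex hull of the possible residuals $v$. Then

$$\mathsf E\|\hat z-z\|^2\le\mathsf E\max_v\langle\tilde z-z,v-z\rangle\lesssim4^{-J}\sqrt{(\ln n)/n}.$$

Adding $n\hat z$ to the estimate of the sum of the points $x_J$ gives

$$\mathrm{MSE}\lesssim nS(1+S)+4^{-J}n^{3/2}\sqrt{\ln n}+1.$$

Choose $2^J\asymp n^{2/(\alpha+2)}$ if $\alpha\le6$, and $2^J\asymp n^{3/(2\alpha)}$ otherwise. ∎

*Proof of the lower bounds.* For (a), apply Corollary 4.6 with $r=L^{-1/(\alpha+2)}$.

For (b), take unit vectors $v_0,\dots,v_N$ and put $\rho=N^{-1/\alpha}/4$. The set $K=\{\frac34v_0,\rho v_1,\dots,\rho v_N\}$ belongs to $\mathcal K_\alpha$. If $\alpha\le2$, choose orthonormal vectors and $N=\lceil L^{\alpha/(\alpha+2)}\rceil$, and apply Corollary 4.6.

If $\alpha>2$, let $d=\lfloor\sqrt{n/\ln n}\rfloor$, so that Theorem 4.4(c) applies. Choose $v_i\in\{\pm d^{-1/2}\}^d$ such that

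$$\Big\|\sum_{i\in T}v_i\Big\|^2\lesssim|T|+\frac{|T|^2\ln N}d\qquad\text{for all }T\subseteq[N]. \tag{9}$$

Random signs achieve this, by Hoeffding's inequality and a union bound over $T$ and a $\frac12$-net of the sphere.

Take an unbiased scheme with $\gamma\le1$. Let $I$ be uniform on $[N]$, let $X=\rho v_I$, and let $Y\sim Q_X$. Then $\rho^2=\mathsf E\langle\mathsf E[X\mid Y],a(Y)\rangle$ and $\mathsf E\|a(Y)\|^2\le V+\rho^2$, so

$$\rho^2\le(V+\rho^2)\,\mathsf E\|\mathsf E[v_I\mid Y]\|^2. \tag{10}$$

By (H) and Markov's inequality, the event $\mathcal E=\{Q_X(Y)\le n\beta(Y)\}$ fails with probability at most $\delta\le1/d$. The vector $\mathsf E[v_I\mathbf 1_{\mathcal E}\mid Y=y]$ is a non-negative combination of the $v_i$. Its weights sum to at most $1$, and each is at most $\omega(y)=n\beta(y)/(N\Pr[Y=y])$.

If $\omega<1$, these weights are a convex combination of the vectors $\mathbf 1_T/t$, where $t=\lfloor1/\omega\rfloor$ and $|T|\le t$. By (9), the squared norm of the combination is then $O(\omega+(\ln N)/d)$. This bound is trivial if $\omega\ge1$. As $\mathsf E\omega(Y)\le n\gamma/N$, (10) gives

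$$V+\rho^2\gtrsim\rho^2\min\Big\{\frac N{n\gamma},\ \frac d{\ln N}\Big\}. \tag{11}$$

For $\alpha\le6$, take $N=\lceil n^{2\alpha/(\alpha+2)}\rceil$ and use $\gamma\le16V$ from (3). For $\alpha>6$, take $N=\lceil n^{3/2}\rceil$ and use $\gamma\le1$. In both cases the minimum in (11) tends to infinity, so the term $\rho^2$ on the left can be dropped. We obtain $V\gtrsim n^{e(\alpha)-1}/\ln^{3/2}n$. ∎

This example also shows that the hypothesis of Theorem 4.4(c) is nearly sharp. Take $K=\{v_1,\dots,v_N\}$, with $d\le n$ and $N=nd$. Then (11), with $\rho=1$, gives $\Lambda(K)+1\gtrsim d/\ln n$. Sign reports followed by projection have MSE $O(n^{3/2}\sqrt{\ln n})$. So the conclusion of Theorem 4.4(c) fails once $d\gg\sqrt n\ln^{3/2}n$.

### 5.3 Distribution Functions and Amplification

Our next example uses the worst-coordinate programme. A histogram on $N$ bins can be estimated with error $\tilde O(\min\{\sqrt N,n^{1/4}\})$ at constant $\varepsilon$ [7]. Cumulative counts are polynomially harder.

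**Corollary 5.3.** *Let $K$ consist of the vectors $(\mathbf 1\{i\le j\})_{j\le N}$ for $i\le N$. If $2\le N\le L/\ln L$, then $\mathrm{OPT}_\infty(K)\asymp N\ln(1/\delta)/\varepsilon^2$.*

*Proof.* Sending $x$ itself, with blanket $1/L$ on each point, gives $\Lambda_\infty\le N/L$. Conversely, rounding coordinate $j$ of the decoder to $\{0,1\}$ errs with probability at most $4V_j$. If $\max_jV_j\le1/(8\lceil\log_2N\rceil)$, binary search therefore recovers $x$ with probability at least $1/2$. Then (2) and (3) give $\max_jV_j\ge N/(32L)$. In either case $\Lambda_\infty\gtrsim N/L$. Apply Theorem 4.4(a). ∎

Finally, (H) cannot be replaced by local privacy at the level allowed by general amplification.

**Theorem 5.4.** *Let $L\ge\varepsilon^{-2}$, $N=\lceil L\rceil$ and $\rho=\varepsilon^{3/2}$. Let $K=\{e_0,\rho e_1,\dots,\rho e_N\}$, with the $e_i$ orthonormal. Then $\mathrm{OPT}_u(K)\lesssim n\varepsilon^2$. Every unbiased protocol with an $\varepsilon_0$-locally private randomizer, where $e^{\varepsilon_0}=O(L)$, has MSE $\Omega(n\varepsilon^{3/2})$.*

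*Proof.* On input $e_0$, send $e_0$. On input $\rho e_i$, send $\rho e_i/\varepsilon$ with probability $\varepsilon$, and $0$ otherwise. Put blanket $2/L$ on each of $0$ and $e_0$, and $2\varepsilon^2/L$ on each other message. Condition (H) holds because $\varepsilon(e^{1/32}-1)+e^{\varepsilon/32}-1\le\varepsilon/8$. The mass and the spread are $O(\varepsilon^2)$, which proves the upper bound.

For the lower bound, let the MSE be $nW$ and take the decoder from Lemma 4.5(iv). As in (3), the measure $\min(R_{e_0},R_{\rho e_1})$ has mass at most $4W$. Local privacy then gives $\sum_y\max_xR_x(y)=O(LW)$. For $I$ uniform on $[N]$,

$$\mathsf E\|\mathsf E[e_I\mid Y]\|^2\le\mathsf E\max_i\Pr[I=i\mid Y]=O(LW/N)=O(W).$$

The argument for (10) yields $\rho^2=O(W(W+\rho^2))$, so $W=\Omega(\rho)$. ∎

For $\varepsilon=n^{-1/5}$ and $\delta=n^{-2}$, the gap is $\Omega(n^{1/10})$.

## 6 Conclusion

The design used by Balle *et al.* [5] and Scott *et al.* [1] consists of random rounding, a blanket and a debiased sum. Under the hypotheses of Theorem 4.4, this design is optimal for every input set, provided that the rounding and the blanket are fitted to the set. For matrices and tensors, the fitted rounding acts on the factors and improves on linearization.

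Two questions remain open. For the total error of biased protocols with $n<d^2\ln n$, we have tight bounds for the classes in Theorem 5.2 but no formula for every set. Also, the programmes have a variable for each input and each possible message, and we do not know whether they can be approximated efficiently in general.

## Appendix A: Proof of Lemma 4.3

We use the convention $0/0=0$. Let $\mathsf P_0$ and $\mathsf P_1$ be the laws of the shuffled messages on $(z,\dots,z)$ and $(z,\dots,z,x)$. Their likelihood ratio is $T=\sum_it(Y_i)$, which may be infinite. Put $\eta=2\delta/\varepsilon$. By (1), $\eta\le\delta^{3/4}/32$.

Privacy gives $\mathsf P_1(T\ge e^{2\varepsilon})\le e^{-\varepsilon}\mathsf P_1(T\ge e^{2\varepsilon})+\delta$, so this probability is at most $\eta$. The same argument bounds $\mathsf P_0(T\le e^{-2\varepsilon})$. Therefore

$$\mathsf P_0(T\ge1+7\varepsilon)\le\mathsf P_1(T\ge1+7\varepsilon)\le\eta,\qquad\mathsf P_0(T\le1-2\varepsilon)\le\eta. \tag{12}$$

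*Large ratios.* Under $R_z$, each term of $T$ has mean at most $1/n$. By (12) and Markov's inequality, $n-1$ such terms sum to at least $1-3\varepsilon$ with probability at least $1-\eta-1/(n\varepsilon)\ge1/2$. Adding an independent message from $R_x$ shows that $\frac12R_x(t>10\varepsilon)\le\eta$. This is the first claim.

*Small ratios.* If $t\le640/n$, then $st\le0.32\,\varepsilon/(256L)$. These messages contribute at most $\varepsilon$ to the sum in the second claim.

*Intermediate ratios.* Let $G=\{640/n<t\le10\varepsilon\}$, and suppose that $G$ contributes more than $640\varepsilon$. By continuity there is $v\le s$ with

$$\sum_{y\in G}R_x(y)\big(e^{vt(y)}-1\big)=640\varepsilon.$$

We use this to tilt $R_z$ so that $T$ becomes large at little cost in relative entropy. Let $g=vt$ on $G$ and $g=0$ elsewhere, and put $\pi=R_z(e^g-1)$. Since $R_z\le R_x/640$ on $G$, the mass $\zeta$ of $\pi$ is at most $\varepsilon$. Define

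$$R'=\frac{R_ze^g}{1+\zeta}=\frac{R_z+\pi}{1+\zeta}.$$

Jensen's inequality gives $\ln(1+\zeta)\ge\mathsf E_{R_z}g$, and hence

$$n\,\mathrm{KL}(R'\|R_z)\le n(\mathsf E_{R'}g-\mathsf E_{R_z}g)\le n\sum_y\pi(y)g(y)=640\varepsilon v\le0.32\,\tau. \tag{13}$$

Generate $n$ samples from $R'$ by drawing them from $R_z$, and then replacing each independently, with probability $\zeta/(1+\zeta)$, by a draw from $\pi/\zeta$. We track the value of $T$:

- Before the replacements, $T>1-2\varepsilon$ except with probability $\eta$.
- The removed terms have total mean at most $\zeta\le\varepsilon$. They total at most $8\varepsilon$ except with probability $1/8$.
- The inserted terms are independent, lie in $[0,10\varepsilon]$, and have total mean $M=640\varepsilon/(1+\zeta)\ge320\varepsilon$. Their total variance is at most $10\varepsilon M$, so they total at least $160\varepsilon$ except with probability $40\varepsilon/M\le1/8$.

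Thus $T\ge1+7\varepsilon$ with probability at least $1/2$ under $(R')^n$. By (12), this event has probability at most $\eta$ under $R_z^n$. The data-processing inequality now gives

$$n\,\mathrm{KL}(R'\|R_z)\ge\tfrac12\ln(1/\eta)-\ln2>\tfrac38\tau,$$

which contradicts (13). Hence $G$ contributes at most $640\varepsilon$, and the second claim follows. ∎
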